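\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{\textsc{Max}}
\newcommand{\pmin}{\textsc{Min}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Strategy Recovery under Stronger Reductions]{Strategy Recovery for
Mean Payoff Games under Stronger Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that solving stochastic mean payoff games of perfect information is
equivalent, under \emph{strongly} polynomial Turing reductions, to finding
optimal positional strategies when all the values are known. If the numbers
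are given as fractions, one query and linearly many arithmetic operations
suffice. For deterministic games with $n$ states and integer rewards bounded
by~$W$, we give a one-query reduction that stays within deterministic games
and enlarges the graph by a factor $O(\log^2(2nW))$. This strengthens the
polynomial time Turing reductions of Mamino, and of Dorfman and Zwick.
\end{abstract}

\maketitle

This note is about two-player zero-sum games of perfect information. A
\emph{stochastic game}~$G$ has $n$ \emph{states}, each owned by either \pmax\
or \pmin, and every state has its own finite non-empty set of \emph{actions}.
An action~$A$ carries a real \emph{reward}~$r(A)$ and a probability
distribution~$p_A$ on the states. The pairs $(A,t)$ with $p_A(t)>0$ are the
\emph{transitions}, and $m$ denotes their number. At each move, the owner of
the current state picks one of its actions~$A$, and the next state is drawn
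from~$p_A$. The game is \emph{deterministic} if every action has a single
transition, and then we refer to actions as \emph{edges}.

The actions $A_0,A_1,\dotsc$ of a play determine its $\beta$-discounted
payoff, for $0\le\beta<1$, and its mean payoff
\[
\val_\beta=(1-\beta)\sum_{i=0}^\infty\beta^i r(A_i)
\qquad\qquad
\val_1=\liminf_{k\to\infty}\frac1k\sum_{i=0}^{k-1}r(A_i)
\]
\pmax\ wants the expected payoff to be large, and \pmin\ wants it to be small.
Under either criterion, each state~$s$ has a \emph{value} $\val_\beta(G,s)$,
and both players have strategies that are \emph{optimal}, meaning that they
secure the value from every state, and \emph{positional}, meaning that they
fix one action per state~\cite{Sha53,Gil57,LL69}. A pair of positional
strategies is \emph{Blackwell optimal} if it is optimal for all $\beta<1$
close enough to~$1$. Such a pair is also optimal for the mean payoff, and
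$\val_1(G,s)=\lim_{\beta\to1}\val_\beta(G,s)$~\cite{Bla62,LL69}.

Following Andersson and Miltersen~\cite{AM09}, we speak of solving a game
\emph{quantitatively} when we compute all its values, and \emph{strategically}
when we compute a pair of optimal positional strategies. \emph{Strategy
recovery} is the second task with the values supplied as part of the input.
It takes linear time for discounted games, and it was asked in~\cite{AM09}
whether this extends to the mean payoff. Mamino~\cite{Mam15} proved that, for
stochastic mean payoff games, recovery and strategic solution are equivalent
under polynomial time Turing reductions. His reduction makes a query for each
state, and uses a discount factor derived from the binary encoding of the
game. Dorfman and Zwick~\cite{DZ26} obtained the same equivalence for
deterministic games, even when an optimal strategy of one player is supplied.
They make polynomially many queries about products of two games, and they
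point out that their reduction is not many-one.

Equivalence in polynomial time has since lost much of its force. According to
the accounts in~\cite{ACIT26,Com26}, the preprint~\cite{OAI26} solves
stochastic mean payoff games in polynomial time, and deterministic ones in
strongly polynomial time. We make no use of these algorithms, and they leave
two questions about recovery untouched. First, to our knowledge, no strongly
polynomial algorithm is known for general stochastic games (see~\cite{LXF26}
for a fixed number of random states): could recovery have one while solving
has none? Second, the exponents are large, the bound in~\cite{Com26} for
deterministic games being $O(m+n^{58.70})$: could knowing the values save a
polynomial factor? We address these questions by one theorem each.

Both theorems use only a special case of recovery, which we call \emph{weak
recovery}: given a mean payoff game all of whose values are~$0$, together with
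an optimal positional strategy for \pmin, find one for \pmax. A reduction is
\emph{strongly polynomial} if it accesses the numbers in the input only
through the four arithmetic operations and comparisons, its number of steps
and queries is polynomial in~$m$, and, on rational input, all the numbers that
it produces have polynomial length. In particular, it sees neither
denominators nor binary lengths.

\begin{theorem}\label{th-strong}
For stochastic games, the following tasks are equivalent under strongly
polynomial Turing reductions: weak recovery; strategy recovery for the mean
payoff; solving mean payoff games strategically; solving them quantitatively;
solving discounted games strategically, with $\beta$ part of the input; and
finding a Blackwell optimal pair.

More precisely, let $N\le2m$ be the number of distinct transition
probabilities plus the number of distinct rewards of a game, which may be
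arbitrary reals. Then a Blackwell optimal pair can be found with at most $7N$
weak recovery queries, each about a game with $2n+3$ states, $O(m)$
transitions, and rewards in $\{-1,0,1\}$.
\end{theorem}

\begin{theorem}\label{th-one}
In each of the following cases, strategically solving a mean payoff game~$G$
reduces to a single weak recovery query, and optimal strategies for both
players in~$G$ are obtained by restricting the answer.
\begin{enumerate}
\item[(a)] $G$ is stochastic, with its numbers given as fractions, and has
binary length~$L$. The query has $2n+3$ states and $O(m)$ transitions, and it
is built with $O(m)$ arithmetic operations on integers of $O(L)$ bits.
\item[(b)] $G$ is deterministic, with integer rewards of absolute value at
most an integer $W\ge1$. Put $K=\lceil\log_2(2n^2W+1)\rceil$. The query is
deterministic, it has $O(mK+nK^2)$ edges, and it is built with $O(mK+nK^2)$
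arithmetic operations on integers of $O(K+\log m)$ bits.
\end{enumerate}
\end{theorem}

We will first modify Mamino's construction so that one query solves a
discounted game at all states. Theorem~\ref{th-one}(a) then needs only a
discount factor close enough to~$1$, obtained as in~\cite{AM09}. The estimates
for this factor in~\cite{AM09,GGK25,AGGK26} depend on the size of the numbers,
so for Theorem~\ref{th-strong} we search for it instead. Each failed attempt
exhibits a polynomial that is very small at the numbers of the game, and we
will show that this can happen only $O(N)$ times. For
Theorem~\ref{th-one}(b), where chance is not available, we will embed a whole
binary search for the values in one game.

\begin{definition}
Let $G$ be a stochastic game with rewards in $[-\frac12,\frac12]$, and let
$0<\eps<1$. The \emph{mirror game}~$G^\eps$ has two states $s^+$ and~$s^-$ for
each state~$s$ of~$G$. The first belongs to the owner of~$s$, the second to
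the opponent. There are three more states: $w^+$, owned by \pmax, and $w^-$
and~$o$, owned by \pmin. Each action~$A$ of~$s$ gives an action~$A^\pm$
of~$s^\pm$, with reward~$0$, that leads to
\[
\begin{array}{ll}
t^\pm&\text{with probability }(1-\eps)\,p_A(t)\\
w^\pm&\text{with probability }\eps\,(1+r(A))/2\\
w^\mp&\text{with probability }\eps\,(1-r(A))/2
\end{array}
\]
The state~$w^\pm$ has an action with reward~$\pm1$ that leads to one of the
$2n$ states $s^+,s^-$ uniformly at random. The state~$w^-$ has a second
action, \emph{quit}, with reward~$0$, that leads to~$o$. The only action
of~$o$ is a loop with reward~$0$.
\end{definition}

Balancing a game against a copy with the roles exchanged is the idea
of~\cite{Mam15}, and turning rewards into probabilities goes back
to~\cite{ZP96}. The uniform restart ensures that a mistake at any state has a
cost. The quit action, in the spirit of the escape technique of~\cite{DZ26},
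serves only to give \pmin\ an obvious optimal strategy.

We recall from~\cite{Sha53} that, for $\beta=1-\eps$, the vector
$\val_\beta(G,\cdot)$ is the only $u\in\R^n$ such that, at each state~$s$, the
numbers
\[
\Delta_u(A)=\eps\,r(A)+\beta\sum_t p_A(t)u(t)-u(s)
\qquad\text{($A$ an action of $s$)}
\]
have maximum~$0$ if \pmax\ owns~$s$, and minimum~$0$ if \pmin\ does. Call $A$
\emph{tight} if $\Delta_u(A)=0$ for this~$u$. A pair of positional strategies
is optimal for the discount factor~$\beta$ if and only if it uses only tight
actions.

\begin{lemma}\label{lem-mirror}
All mean payoff values of~$G^\eps$ are~$0$, and every positional strategy of
\pmin\ that quits is optimal. Every optimal positional strategy of \pmax\
in~$G^\eps$ selects one action for each state of~$G$, and these actions form
an optimal pair for~$G$ with discount factor $1-\eps$.
\end{lemma}

\begin{proof}
If \pmin\ quits at~$w^-$, then, whatever \pmax\ does, the play reaches~$o$
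almost surely, and the payoff is~$0$.

Let $u=\val_{1-\eps}(G,\cdot)$, and put $h(s^\pm)=\pm u(s)$ and
$h(w^\pm)=\pm1$. For an action~$B$ of a state $x\ne o$, other than quit,
define
\[
\gamma(B)=r(B)+\sum_y p_B(y)h(y)-h(x)
\]
The average of~$h$ over the states~$s^\pm$ is~$0$, so $\gamma$ vanishes at
$w^+$ and~$w^-$. Substituting the probabilities gives
$\gamma(A^\pm)=\pm\Delta_u(A)$. Thus $\gamma\le0$ on the actions of \pmax,
$\gamma\ge0$ on those of \pmin, and every state $x\ne o$ has an action with
$\gamma=0$.

Consider a pair of positional strategies that does not quit, and let $B_x$ be
its action at~$x$. The induced Markov chain on the states other than~$o$ is
irreducible, so its stationary distribution~$\mu$ is everywhere positive. By
stationarity, the terms involving~$h$ cancel in $\sum_x\mu(x)\gamma(B_x)$.
Hence the mean payoff from any of these states is
\[
\sum_x\mu(x)r(B_x)=\sum_x\mu(x)\gamma(B_x)
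\]
Using only actions with $\gamma=0$, \pmax\ therefore gets at least~$0$ against
every positional strategy. This proves the first sentence. If a positional
strategy of \pmax\ uses an action with $\gamma<0$, then \pmin\ makes the
payoff negative by using only actions with $\gamma=0$. So an optimal strategy
uses only copies of tight actions. Finally, \pmax\ owns exactly one of $s^+$
and~$s^-$ for each~$s$.
\end{proof}

Next we look at what can be learned from a pair that is optimal for some
discount factor but is not Blackwell optimal. Treating the discount as an
indeterminate is a classical device~\cite{Bla62,HDK85}. The \emph{norm} of a
polynomial will be the sum of the absolute values of its coefficients. It is
submultiplicative. We write $\xi\in\R^N$ for the list of the distinct
transition probabilities and the distinct rewards of~$G$.

\begin{lemma}\label{lem-test}
Let $G$ have rewards in $[-\frac12,\frac12]$, let $0<\eps<1$, and let $\pi$ be
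a pair of positional strategies that is optimal for the discount factor
$1-\eps$. In strongly polynomial time, one can either certify that $\pi$ is
Blackwell optimal, or compute a number~$a$ such that
\[
0<a\le4^{n+1}\eps
\]
and $a=f(\xi)$ for some $f\in\Z[X_1,\dotsc,X_N]$ of degree at most $n+1$ and
norm at most~$2^{(n+1)^2}$.
\end{lemma}

\begin{proof}
To an action~$A$ of a state~$s$ we associate the row vector of length $n+1$
\[
R_A(x)=\bigl(e_s-(1-x)p_A,\ r(A)\bigr)
\]
where $e_s$ is the unit vector of~$s$. Let $D_A(x)$ be the determinant whose
rows are the vectors $R_{\pi(t)}(x)$, for all states~$t$ in order, followed
by~$R_A(x)$. Put $Q_A=D_A$ if \pmin\ owns~$s$, and $Q_A=-D_A$ otherwise. These
polynomials have degree at most~$n$ in~$x$, so they can be computed in
strongly polynomial time by Gaussian elimination~\cite{Edm67} and
interpolation.

Let $P$ and~$\bar r$ be the transition matrix and the reward vector of~$\pi$.
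For $0<x<1$ and $\beta=1-x$, the vector of the $\beta$-discounted payoffs
of~$\pi$ is $u=x(I-\beta P)^{-1}\bar r$. The Schur complement formula gives
\[
x\,D_A(x)=\det(I-\beta P)\,
\Bigl(x\,r(A)+\beta\sum_t p_A(t)u(t)-u(s)\Bigr)
\]
The factor $\det(I-\beta P)$ is positive, because it is~$1$ at $\beta=0$ and
does not vanish on $[0,1)$. The other factor is zero when $A=\pi(s)$. By
Shapley's characterization, $\pi$ is optimal for the discount factor $1-x$ if
and only if $Q_A(x)\ge0$ for all~$A$.

If the lowest non-zero coefficient of every non-zero~$Q_A$ is positive, then
$\pi$ is Blackwell optimal. Otherwise some~$Q_A$ has lowest term $-ax^j$ with
$a>0$, and we output~$a$. The norm of a determinant is at most the product,
over the rows, of the sum of the norms of the entries. In each row this sum is
at most~$4$, therefore
\[
0\le\eps^{-j}Q_A(\eps)\le-a+4^{n+1}\eps
\]
Now replace each transition probability and each reward by the corresponding
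indeterminate~$X_i$. Every entry becomes an integer polynomial of degree at
most~$1$ in $X_1,\dotsc,X_N$, and the sum of the norms in a row is at most
$2n+2\le2^{n+1}$. Up to sign, the coefficient of~$x^j$ in the resulting
determinant is the required~$f$.
\end{proof}

A non-zero number of the form $f(\xi)$ can be arbitrarily small. The key to
Theorem~\ref{th-strong} is that, for a fixed~$\xi$, such numbers occupy few
scales. A counterpart for linear forms with coefficients in $\{-1,0,1\}$ is
due to Goemans, and is used in Radzik's analysis of Newton's
method~\cite{Rad92}. Our proof applies the pigeonhole argument of Siegel's
lemma to products of the given polynomials.

\begin{lemma}\label{lem-scales}
Let $N\ge1$ and $d\ge20$ be integers, let $\xi\in\R^N$, and let
$f_1,\dotsc,f_k\in\Z[X_1,\dotsc,X_N]$ have degree at most~$d$ and norm at
most~$2^{d^2}$. Suppose that the numbers $a_i=f_i(\xi)$ are positive, that
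$a_1\le\frac12$, and that $a_{i+1}\le a_i^d$ for $i<k$. Then $k<7N$.
\end{lemma}

\begin{proof}
Otherwise, truncating the sequence, we may assume $k=7N$. For $0\le j<d^k$,
write $j=\sum_{i=1}^k j_id^{i-1}$ in base~$d$, and put
$F_j=\prod_i f_i^{j_i}$. Going from $j$ to $j+1$ raises some digit~$j_i$ by
one, and changes all the lower digits from $d-1$ to~$0$. For this~$i$,
\[
\frac{F_{j+1}(\xi)}{F_j(\xi)}=q_i
\qquad\text{where}\qquad
q_i=\frac{a_i}{(a_1\dotsm a_{i-1})^{d-1}}
\]
We have $q_1=a_1\le\frac12$ and $q_{i+1}/q_i=a_{i+1}/a_i^d\le1$, so all the
ratios are at most~$\frac12$. Consequently each~$F_j(\xi)$ exceeds the sum of
all the later ones. The $2^{d^k}$ polynomials
\[
\sum_{j\in J}F_j\qquad\qquad J\subseteq\{0,\dotsc,d^k-1\}
\]
thus take distinct values at~$\xi$, and in particular they are distinct.

Each of them has degree at most~$kd^2$ and norm at most $d^k2^{kd^2(d-1)}$. So
each coefficient has at most $3d^k2^{kd^2(d-1)}\le2^{kd^3}$ possible values.
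The number of available monomials is
\[
\binom{kd^2+N}{N}\le\bigl(\mathrm e\,(7d^2+1)\bigr)^N\le d^{3N}
\]
because $d\ge20$. Comparing the binary logarithms of the two counts, and using
$7N<d^N$, we reach the contradiction
\[
d^{7N}\le7N\,d^3\,d^{3N}<d^{4N+3}\le d^{7N}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-strong}]
Divide the rewards by $1+2\max_A|r(A)|$, which does not affect optimality. Put
$d=n+19$ and $a_0=\frac12$. In round $k=1,2,\dotsc$ we set
\[
\eps_k=4^{-(n+1)}a_{k-1}^d
\]
and we submit~$G^{\eps_k}$, with a strategy of \pmin\ that quits, to weak
recovery. By Lemma~\ref{lem-mirror}, this is a legitimate query, and its
answer gives an optimal pair for the discount factor $1-\eps_k$. We apply
Lemma~\ref{lem-test} to this pair. If it is certified to be Blackwell optimal,
we stop. Otherwise we call~$a_k$ the number obtained, and go on to the next
round.

Since $0<a_k\le a_{k-1}^d$, Lemma~\ref{lem-scales} shows that fewer than $7N$
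rounds fail. So there are at most $7N$ queries. The lengths of the numbers do
not compound from round to round. Indeed, each~$a_k$ with $k\ge1$ is the value
at the same point~$\xi$ of an integer polynomial of degree at most $n+1$ and
norm at most $2^{(n+1)^2}$. On rational input, its length is therefore bounded
by a polynomial independent of~$k$, and so is that of~$\eps_{k+1}$. This
proves the second part of the theorem.

Weak recovery reduces trivially to recovery, recovery to strategic solution,
and strategic solution to finding a Blackwell optimal pair. These four tasks
are thus equivalent. The procedure above uses its queries only to solve
discounted games, so it also reduces them to that task. By the proof
of~\cite[Lemma~3]{Mam15}, $\val_\beta(G,s)$ is the mean payoff value of~$s$ in
the game obtained from~$G$ by replacing every~$p_A$ with
$\beta p_A+(1-\beta)e_s$. Hence $n$ quantitative mean payoff queries give the
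discounted values, and with them the tight actions. To close the circle, take
a Blackwell optimal pair, with transition matrix~$P$ and reward
vector~$\bar r$. The mean payoff values are
$\lim_{x\to0}x(I-(1-x)P)^{-1}\bar r$. By Cramer's rule, each coordinate is the
limit of a ratio of two determinants, which we compute as in
Lemma~\ref{lem-test}, and the limit is read off their lowest terms.
\end{proof}

We now prepare for the deterministic case. Given a positional
strategy~$\sigma$, a \emph{$\sigma$-path} or \emph{$\sigma$-cycle} is one that
obeys~$\sigma$ at the states of its player. The \emph{weight} of a cycle is
the sum of its rewards. We use the following standard consequences of
positional determinacy~\cite{EM79}. A positional strategy~$\sigma$ of \pmax\
secures, from~$s$, exactly the least mean reward of a simple $\sigma$-cycle
reachable from~$s$ by a $\sigma$-path, and symmetrically for \pmin. Every
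value is thus the mean of a simple cycle. The value of a state is the maximum
or the minimum, according to its owner, of the values of its successors, and
optimal strategies use only edges that preserve the value. The \emph{dual}
game~$-H$, obtained from~$H$ by exchanging the owners and negating the
rewards, has the opposite values.

\begin{definition}
A \emph{Boolean game} is a deterministic mean payoff game~$\Gamma$ with no
state of value~$0$, equipped with an involution $x\mapsto\bar x$ that is an
isomorphism from $\Gamma$ to~$-\Gamma$. A state is \emph{true} if its value is
positive, and \emph{false} otherwise. A positional strategy~$\sigma$ of \pmax\
is \emph{winning} if no $\sigma$-path leads from a true state to a
$\sigma$-cycle of negative weight.
\end{definition}

Exactly one of $x$ and~$\bar x$ is true. If $\sigma$ is winning, then a
$\sigma$-path from a true state visits only true states, since $\sigma$
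secures at least~$0$ from each of them. In the next lemma \pmin\ names a pair
$\{x,\bar x\}$ and \pmax\ chooses a side. Costly jumps were already used
in~\cite{DZ26} to equalize values. The choice of a side replaces the product
of games used there.

\begin{lemma}\label{lem-choice}
From a Boolean game~$\Gamma$ with $\nu$ states and integer rewards of absolute
value at most an integer~$U$, one can build, with linearly many operations, a
deterministic instance of weak recovery of linear size, with integer rewards
of absolute value at most $\nu U+1$. Every answer to this instance identifies
the true states of~$\Gamma$ and restricts to a winning strategy.
\end{lemma}

\begin{proof}
Add a state~$o$ with a loop, a state~$z$, two states $y'$ and~$y''$ for each
state~$y$ of~$\Gamma$, and a \emph{choice state} for each pair $\{x,\bar x\}$.
Redirect each edge $x\to y$ of~$\Gamma$ to~$y'$, keeping its reward. The new
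moves are the following.
\begin{itemize}
\item At~$y'$, \pmin\ moves to~$y''$ or to~$o$.
\item At~$y''$, \pmax\ moves to~$y$, or \emph{jumps} to~$z$.
\item At~$z$, \pmin\ moves to any choice state.
\item At the choice state of $\{x,\bar x\}$, \pmax\ moves to $x'$
or~$\bar x'$.
\end{itemize}
Jumps have reward $-(\nu U+1)$, and the other new edges have reward~$0$.

By always moving to~$o$ when possible, \pmin\ gets payoff~$0$ from every
state. Let \pmax\ play optimally at the states of~$\Gamma$, jump from~$y''$
exactly when $y$ is false, and choose the true member of each pair. Then every
play reaches either~$o$ or a state~$y'$ with $y$ true. From the latter, unless
it ends in~$o$, it simulates a play of~$\Gamma$ that stays among the true
states and closes only cycles of positive weight. So all values are~$0$, and
the strategy of \pmin\ is optimal.

Let $\rho$ be any optimal positional strategy of \pmax, and $\sigma$ its
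restriction to~$\Gamma$. No $\rho$-cycle has negative weight. If a $\rho$-path
from~$z$ contained a jump, there would be a simple $\rho$-cycle through~$z$.
This cycle would have one jump and at most $\nu$ edges of~$\Gamma$, hence
negative weight. So there is no such path. Suppose now that $\rho$ moves
to~$x'$ at the choice state of $\{x,\bar x\}$. Then every $\sigma$-path
from~$x$ is simulated by a $\rho$-path with the same total reward, and so it
cannot lead to a negative $\sigma$-cycle. It follows that $x$ is the true
member of its pair. As this holds for every pair, $\sigma$ is winning.
\end{proof}

We will build a Boolean game by successive \emph{extensions}. An extension
adds some states with their outgoing edges. For each new state~$x$ it also
adds a state~$\bar x$ of the other player, and for each new edge $x\to y$ an
edge $\bar x\to\bar y$ with the opposite reward. Old states get no new edges.
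Hence they keep their values, and a winning strategy of the extended game
restricts to a winning strategy of the old one.

For instance, a new state of \pmax\ with edges to two old states is true if
and only if one of them is. Negation being given by the involution, we can
express any Boolean function of a bounded number of states with $O(1)$ new
edges. This is the usual evaluation of circuits by games. The same principle
of assertion and challenge lets old states switch the edges of a new game on
and off.

\begin{definition}
A \emph{guarded game} over a Boolean game~$\Gamma$ is a deterministic
game~$H$, disjoint from~$\Gamma$, in which every edge~$e$ is labelled by a
state~$g(e)$ of~$\Gamma$, its \emph{guard}. We write $H^\circ$ for~$H$ without
the edges whose guard is false. The extension $\Gamma[H]$ adds the states
of~$H$, and replaces each edge $e\colon x\to y$ of~$H$ by a path
$x\to q_e\to y$, with rewards $r(e)$ and~$0$. The new state~$q_e$ belongs to
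the opponent of the owner of~$x$. It has a second edge, the \emph{challenge},
with reward~$0$, which leads to~$g(e)$ if \pmax\ owns~$x$, and
to~$\overline{g(e)}$ otherwise.
\end{definition}

\begin{lemma}\label{lem-guard}
Suppose that every state of~$H^\circ$ has an outgoing edge and a non-zero
value. Then $\Gamma[H]$ is Boolean, and a state of~$H$ is true in $\Gamma[H]$
if and only if its value in~$H^\circ$ is positive. If all the values
of~$H^\circ$ are positive, then every winning strategy of $\Gamma[H]$
restricts to a strategy~$\sigma$ of~$H^\circ$ with no negative $\sigma$-cycle.
\end{lemma}

\begin{proof}
Let $x$ have positive value in~$H^\circ$. Let \pmax\ use optimal positional
strategies of $H^\circ$ and of~$\Gamma$, and challenge exactly those edges of
\pmin\ whose guard is false. A play from~$x$ then simulates a play
of~$H^\circ$, until \pmin\ either takes an edge with a false guard, or
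challenges an edge with a true guard. In both cases it enters~$\Gamma$ at a
true state. So all the cycles that can be reached have positive weight, and
$x$ has positive value in $\Gamma[H]$. Exchanging the players, a negative
value in~$H^\circ$ stays negative. The value of~$q_e$ is that of one of its
successors, hence it is not~$0$, and the barred states have the opposite
values. This proves the first assertion.

For the second, all the states of~$H$ are true, so a winning strategy allows
no path from them to a false state. It cannot choose an edge~$e$ of~$H$ with a
false guard, because \pmin\ could continue to~$g(e)$. Nor can it challenge an
edge~$e$ with a true guard, because $\overline{g(e)}$ is false. Thus it
restricts to a strategy~$\sigma$ of~$H^\circ$, and every $\sigma$-cycle gives
a cycle of $\Gamma[H]$ with the same weight, which passes through a true state
and obeys the winning strategy.
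\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-one}]
(a) Let $D$ be the product of the denominators of all the transition
probabilities and rewards, counted with repetitions. Let $C$ be one plus twice
the largest absolute value of the numerator of a reward. Divide the rewards
by~$C$, and query~$G^\eps$ with
\[
\eps=\frac1{2\cdot4^{n+1}CD}
\]
This takes $O(m)$ operations on integers of $O(L)$ bits. By
Lemma~\ref{lem-mirror}, we get an optimal pair~$\pi$ for the discount factor
$1-\eps$. Consider the determinants~$D_A$ in the proof of
Lemma~\ref{lem-test}. If $\pi$ uses~$A$, then two rows coincide and $D_A=0$.
Otherwise the rows come from distinct actions. Multiplying the last column
by~$C$, and each row by the denominators that occur in its action, we see that
the coefficients of~$D_A$ are integer multiples of $1/(CD)$. The number~$a$ of
that lemma would be such a multiple with $0<a\le1/(2CD)$, which is impossible.
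So $\pi$ is Blackwell optimal.

(b) Replace each reward~$r$ by $n^2(r+W)$, which preserves the optimal
strategies. Now the rewards are integers in $[0,2^K)$. The mean of a simple
cycle is a fraction with denominator at most~$n$, and two distinct such means
differ by at least~$1$. Write $v(s)$ for $\val_1(G,s)$, let
$b_1(s),\dotsc,b_K(s)$ be the binary digits of $\lfloor v(s)\rfloor$, the most
significant first, and put
\[
\ell_i(s)=\sum_{j=1}^i b_j(s)\,2^{K-j}\qquad\qquad\delta=\frac1{2n}
\]
Finding the values by simultaneous bisection is a standard method, see for
instance~\cite{BCDGR11}. Our reduction, however, never computes the digits.
For $i=0,\dotsc,K$, it builds a Boolean game~$\Gamma_i$ containing
\begin{itemize}
\item for each state~$s$ of~$G$ and $1\le j\le i$, a state~$B_j(s)$ that is
true if and only if $b_j(s)=1$;
\item for each edge $e\colon s\to t$ of~$G$, a state~$E_i(e)$ that is true if
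and only if $\ell_i(s)=\ell_i(t)$.
\end{itemize}
The game~$\Gamma_0$ consists of a state with a loop of reward~$1$, which
serves as $E_0(e)$ for all~$e$, and of its dual.

Given $\Gamma_i$ and an integer~$c$, we define a guarded game~$H_{i,c}$. For
each state~$s$ of~$G$, it has states $(s,0),\dotsc,(s,i)$, with the same owner
as~$s$. For $1\le j\le i$, there are two edges from $(s,j-1)$ to $(s,j)$: one
with reward $-2^{K-j}$ and guard~$B_j(s)$, the other with reward~$0$ and
guard~$\overline{B_j(s)}$. Each edge $e\colon s\to t$ of~$G$ gives an edge
from $(s,i)$ to $(t,0)$, with reward $r(e)-c+\delta$ and guard~$E_i(e)$.

In $H_{i,c}^\circ$, the path from $(s,0)$ to $(s,i)$ is forced, and its total
reward is $-\ell_i(s)$. The edges of~$G$ that survive are those along which
$\ell_i$ is constant. They include all the edges that preserve~$v$, and so
those of a pair of optimal strategies of~$G$. Hence every state keeps an edge,
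and deleting the other edges from~$G$ changes no value. Since $\ell_i$ is then
constant along every play, we get
\begin{equation*}\tag{$\star$}
\val_1\bigl(H_{i,c}^\circ,(s,j)\bigr)=\frac{v(s)-\ell_i(s)-c+\delta}{i+1}
\end{equation*}
The number $v(s)-\ell_i(s)-c$ is either non-negative or at most~$-1/n$. So
$(\star)$ is never zero, and it is positive if and only if
$v(s)\ge\ell_i(s)+c$. For $i<K$ and $c=2^{K-i-1}$, this condition says that
$b_{i+1}(s)=1$. By Lemma~\ref{lem-guard}, the state $(s,0)$ of
$\Gamma_i[H_{i,c}]$ can serve as $B_{i+1}(s)$. We complete~$\Gamma_{i+1}$ by
adding, for each edge $e\colon s\to t$, a state
\[
E_{i+1}(e)=E_i(e)\wedge\bigl(B_{i+1}(s)\leftrightarrow B_{i+1}(t)\bigr)
\]

Let $\Gamma$ be the extension of~$\Gamma_K$ by~$H_{K,0}$ and then
by~$-H_{K,1}$, the latter with the same guards as~$H_{K,1}$. We have used
$K+2$ guarded games, each with at most $m+2nK$ edges, and $O(mK)$ Boolean
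operations. So $\Gamma$ has $O(mK+nK^2)$ edges, and it is written down with a
proportional amount of work. Its rewards are multiples of~$\delta$ of absolute
value at most~$2^K$. We multiply them by~$2n$ and apply
Lemma~\ref{lem-choice}. This produces a query within the stated bounds, whose
answer restricts to a winning strategy of~$\Gamma$.

By~$(\star)$, all the values of $H_{K,0}^\circ$ and of $-H_{K,1}^\circ$ are
positive, so the last part of Lemma~\ref{lem-guard} applies to both games. The
choices at the states $(s,K)$ of the first give a strategy~$\sigma$ for \pmax\
in~$G$, and those in the second give a strategy~$\tau$ for \pmin. Both use
only edges that preserve $\ell_K=\lfloor v\rfloor$. These edges preserve~$v$,
because distinct values differ by at least~$1$.

It remains to see that $\sigma$ and~$\tau$ are optimal. Take a simple
$\sigma$-cycle of~$G$, with mean~$\mu$, reachable from~$s$ by a $\sigma$-path.
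Along $\sigma$-paths $v$ does not decrease, so on the cycle it equals a
constant $\lambda\ge v(s)$. The cycle therefore survives in $H_{K,0}^\circ$,
where its weight is non-negative. This means
$\mu-\lfloor\lambda\rfloor+\delta\ge0$. As $\mu$ has denominator at most~$n$,
we get $\mu\ge\lfloor\lambda\rfloor>\lambda-1$. Both $\mu$ and~$\lambda$ are
means of simple cycles, hence $\mu\ge\lambda\ge v(s)$. Similarly, on a simple
$\tau$-cycle of mean~$\mu$ reachable from~$s$ by a $\tau$-path, $v$ equals a
constant $\lambda\le v(s)$. From $-H_{K,1}^\circ$ we get
$\mu-\lfloor\lambda\rfloor-1+\delta\le0$. So $\mu<\lambda+1$, and therefore
$\mu\le\lambda\le v(s)$.
\end{proof}

We close with two variants and a limitation. If no strategy of \pmin\ has to
be supplied, one can drop the quit action and the state~$o$ from the mirror
game. The proof of Lemma~\ref{lem-mirror} still applies, with \pmin\
securing~$0$ by the actions with $\gamma=0$. The queries of
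Theorems~\ref{th-strong} and~\ref{th-one}(a) then become ordinary recovery
queries about games that are irreducible under every pair of positional
strategies. In the deterministic case, one can also learn the digits one at a
time, applying Lemma~\ref{lem-choice} to the disjoint union of
$H_{i,c}^\circ$, with its forced paths contracted, and its dual. This solves
$G$ with $K+2$ queries of $O(m)$ edges each. On the other hand, we have not
obtained a reduction for stochastic games that is both many-one and strongly
polynomial in the sense defined above: Theorem~\ref{th-one}(a) reads the
denominators, and Theorem~\ref{th-strong} makes several queries. The bound of
Lemma~\ref{lem-scales} is optimal up to the constant, as $f_i=X_i$ shows, so
such a reduction would need a different argument.

\end{document}
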